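\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Me}{M_{\rm eff}}
\newcommand{\G}{\mathcal G}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Asymmetric Gaussian Sensor Networks with Adversarial Nodes: An Exact Saddle Point When Many Sensors Are Power-Limited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is observed in independent Gaussian noise by transmitting and adversarial sensors that share a Gaussian multiple access channel. For identical transmitters that share a secret random sequence with the receiver, Akyol, Rose and Ba\c{s}ar showed that randomized uncoded transmission and coordinated Gaussian jamming form a saddle point of the mean squared error. This paper allows unequal observation noises and unequal individual power limits, with no matching condition between them. The best uncoded scheme then leaves only some transmitters at full power. Suppose that the parameters of these transmitters lie in a fixed compact range, and that their effective number is at least $C(1+\nu)$, where $\nu$ is the power of the channel noise plus jamming and $C$ is a large constant that depends only on the range. We prove that uncoded transmission is then an exact saddle-point strategy among codes of every block length. If their observation signal-to-noise ratios (SNRs) are at most a fixed number below one, a constant effective number suffices. In particular, for any fixed noise and jamming powers, the conclusion holds almost surely in all sufficiently large networks drawn independently from a compactly supported distribution. Counterexamples show that the effective number cannot be replaced by the number of sensors, and that growth proportional to $\nu$ is needed at every observation SNR above one.
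\end{abstract}

\begin{IEEEkeywords}Sensor networks, jamming games, uncoded transmission, power control, joint source-channel coding\end{IEEEkeywords}

\section{Introduction}

Few joint source-channel coding problems over networks have been solved exactly. One of them is the symmetric Gaussian sensor network, where Gastpar \cite{gastpar} proved that uncoded transmission is optimal. Akyol, Rose and Ba\c{s}ar \cite{arb} combined this result with the jamming game of \cite{basar} to obtain a saddle point in the presence of adversarial sensors, and left asymmetric networks as an open question. Gastpar's theorem has been extended to networks whose received powers are exactly matched to the qualities of the observations \cite{behroozi,tian}. For unmatched networks the best linear schemes have been studied, see e.g.\ \cite{xiao}. The asymmetric game is treated in \cite{arbl} under sum-power constraints, but with the transmitters restricted to linear maps, the unrestricted optimum being described there as unknown. For the related problem of reconstructing a bivariate Gaussian source, uncoded transmission is optimal below an SNR threshold \cite{lt}.

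In this paper, we study the coordinated game of \cite[Theorem 1]{arb} without symmetry, matching, a bound on the channel SNR, or any restriction on the codes. The model is given in Section II. There are two settings, according to how many transmitters the best uncoded scheme drives at full power. In the first setting there are many, and Theorem 1 gives an exact saddle point. In the second there are too few, and Theorem 2 shows that coding can then beat every uncoded scheme.

The main work is a converse (Lemma 1): for a large group of sensors, no code conveys more information about the weighted sum of their observation noises than uncoded transmission does, even to a receiver that knows the source. Revealing some observations to the receiver is a device familiar from \cite{lt}. We also use the relation between information and estimation error \cite{gsv}, maximal correlation \cite{wits}, and the orthogonal decomposition of \cite{es}, which was applied to entropies of sums in \cite{mb}.

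\section{Problem Definition}

Signals are vectors of length $n$, with entries written as $S(i)$. For random vectors of any dimension, $\ip{X}{X'}=\frac1n\E\{X^\top X'\}$ and $\|X\|^2=\ip XX$. For matrices, $\ip B{B'}=\frac1n\tr(B^\top B')$ and $|B|^2=\ip BB$, while $\|B\|_{\rm op}$ is the operator norm. The symbol $Z_t$ denotes $\mathcal N(0,tI)$ noise independent of all else.

The source is $S\sim\mathcal N(0,I)$; unit variance is no loss of generality. Sensor $m\in[1:M+K]$ observes
\begin{equation}
U_m=S+W_m,\qquad W_m\sim\mathcal N(0,\sigma_m^2I),
\end{equation}
and its \emph{observation SNR} is $s_m=1/\sigma_m^2$. The transmitters $m\in[1:M]$ send $X_m=g_m(U_m,\gamma)$. The adversaries $k\in[M+1:M+K]$ send $X_k=g_k(U_k,\theta)$. Every sensor obeys $\|X_m\|^2\le P_m$, where $P_m>0$; fixed channel gains can be absorbed into $P_m$. The receiver observes
\begin{equation}
Y=Z+\sum_{m=1}^{M+K}X_m,\qquad Z\sim\mathcal N(0,\sigma_Z^2I),\quad\sigma_Z^2>0,
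\end{equation}
and outputs $\hat S=h(Y,\gamma)$. Here $\gamma$ and $\theta$ are the coordination variables of the two teams, and $S$, the $W_m$, $Z$, $\gamma$, $\theta$ are independent. All maps are arbitrary Borel functions. The cost is $J=\|S-\hat S\|^2$. A policy $(g_m^*,g_k^*,h^*)$ is a saddle point if
\begin{equation}\label{saddle}
J(g_m^*,g_k,h^*)\le J(g_m^*,g_k^*,h^*)\le J(g_m,g_k^*,h)
\end{equation}
for all admissible alternatives, which may use coordination variables of any distribution.

From now on $m$ ranges over the transmitters. Put
\[
\nu=\sigma_Z^2+\Big(\sum_{k=M+1}^{M+K}\sqrt{P_k}\Big)^2,\qquad
\alpha_m=\sqrt{\frac{P_m}{1+\sigma_m^2}},\qquad z_m=\alpha_m\sigma_m^2 .
\]
Let $\tau$ be the unique solution of
\begin{equation}\label{tau}
\sum_m\alpha_m(\tau-z_m)^+=\nu,
\end{equation}
and define
\[
a_m=\min\{\alpha_m,\tau s_m\},\qquad A=\sum_ma_m,\qquad y_m=(\tau/z_m-1)^+ .
\]
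These definitions give
\begin{equation}\label{ident}
\tau A=\nu+\sum_ma_m^2\sigma_m^2,\qquad \tau s_m-a_m=y_m\alpha_m,\qquad\sum_my_m\alpha_m^2\sigma_m^2=\nu .
\end{equation}
The $a_m$ are the best uncoded gains against noise of power $\nu$; similar threshold rules occur in over-the-air computation \cite{cao}. Indeed, any gains $|b_m|\le\alpha_m$ satisfy
\[
\tau\sum b_m\le\nu+\sum a_mb_m\sigma_m^2\le\sqrt{\tau A\,\big(\nu+\textstyle\sum b_m^2\sigma_m^2\big)},
\]
with equality for $b=a$. We call transmitter $m$ \emph{power-limited} if $y_m>0$. The \emph{effective number} of power-limited transmitters is
\begin{equation}
\Me=\frac{\sum_my_m}{\max_my_m}.
\end{equation}

\section{Problem Setting I: Many Power-Limited Transmitters}

In this setting $\Me$ is large, so that no small group of power constraints dominates. The saddle point is given by the following theorem.

\begin{theorem}\label{main}
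For every $L\ge1$ there is a constant $C=C(L)$ with the following property. Suppose that $\sigma_m^2,P_m\in[1/L,L]$ for every power-limited transmitter, and that either
\begin{enumerate}
\item[(i)] $\Me\ge C(1+\nu)$, or
\item[(ii)] $\Me\ge C$, and $s_m\le1-1/L$ for every power-limited transmitter.
\end{enumerate}
Then, for every block length $n$, the policy
\begin{equation}\label{policy}
X_m(i)=\gamma(i)a_mU_m(i),\qquad X_k(i)=\sqrt{P_k}\,\theta(i),\qquad\hat S(i)=\frac{\gamma(i)Y(i)}{\tau+A}
\end{equation}
is a saddle point. Here the $\gamma(i)$ are independent uniform signs and the $\theta(i)$ are independent $\mathcal N(0,1)$ variables. The value of the game is
\begin{equation}
J^*=\frac{\tau}{\tau+A}.
\end{equation}
\end{theorem}

Nothing is assumed about the other transmitters, or about the observations of the adversaries. The proof rests on the next lemma, which is proved in Appendix C.

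\begin{lemma}\label{sum}
For every $L\ge1$ there is a constant $C_0=C_0(L)$ with the following property. Let $\nu>0$, and let $\mathcal A$ be a set of $r$ transmitters with $\sigma_m^2,P_m\in[1/L,L]$. Put $T=\sum_{\mathcal A}\alpha_mW_m$ and $\kappa=\sum_{\mathcal A}\alpha_m^2\sigma_m^2$. Suppose that (i) $r\ge C_0(1+\nu)$, or (ii) $r\ge C_0$ and $s_m\le1-1/L$ on $\mathcal A$. Then, for every $n$ and all admissible encoders,
\begin{equation}\label{sumbound}
I\Big(T;\sum_{m\in\mathcal A}X_m+Z_\nu\,\Big|\,S,\gamma\Big)\le\frac n2\log\Big(1+\frac\kappa\nu\Big).
\end{equation}
\end{lemma}

Uncoded transmission attains (\ref{sumbound}). The cut-set bound has $\sum P_m$ in place of $\kappa=\sum P_m/(1+s_m)$, because a nonlinear code can keep almost all of its power after conditioning on $S$.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Take $C=C_0+1$. For any policy of finite cost, let $R=(\tau+A)\hat S-\sum a_mU_m$. Then
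\[
(\tau+A)(S-\hat S)=\tau S-\sum a_mW_m-R .
\]

LHS of (\ref{saddle}): Let the transmitters and the receiver use (\ref{policy}). Then $R(i)=\gamma(i)\big(Z(i)+\sum_kX_k(i)\big)$. The signs make $R$ orthogonal to $S$ and to every $W_m$. The triangle inequality gives $\|R\|^2\le\nu$, with equality for the jammers in (\ref{policy}). By (\ref{ident}),
\[
(\tau+A)^2J\le\tau^2+\sum a_m^2\sigma_m^2+\nu=\tau(\tau+A),
\]
again with equality for (\ref{policy}).

RHS of (\ref{saddle}): Let the adversaries use (\ref{policy}), so that $Y=\sum_{m\le M}X_m+Z_\nu$. The Gaussian vector $S-\sum s_mW_m$ is uncorrelated with $U_1,\dots,U_M$, and hence independent of $R$. Thus $\ip SR=\sum s_m\ip{W_m}R$, and (\ref{ident}) yields
\begin{equation}\label{diff}
(\tau+A)^2(J-J^*)=\|R\|^2-\nu-2\sum_my_m\alpha_m\ip{W_m}R .
\end{equation}

Let $r=\lfloor\Me\rfloor$, and let $\mathcal A$ be any set of $r$ power-limited transmitters. Write $T_{\mathcal A},\kappa_{\mathcal A}$ for the quantities in Lemma \ref{sum}. A receiver that is given $S$ and $(W_m)_{m\notin\mathcal A}$ can compute $T_{\mathcal A}+R$. These $W_m$ are independent of all the variables in (\ref{sumbound}). So Lemma \ref{sum} and the rate-distortion bound give
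\[
\Big\|T_{\mathcal A}-\frac{\kappa_{\mathcal A}}{\kappa_{\mathcal A}+\nu}(T_{\mathcal A}+R)\Big\|^2\ge\frac{\kappa_{\mathcal A}\nu}{\kappa_{\mathcal A}+\nu},
\]
which rearranges to
\begin{equation}\label{group}
2\ip{T_{\mathcal A}}R\le\frac{\kappa_{\mathcal A}}\nu\big(\|R\|^2-\nu\big).
\end{equation}

The vector $ry/\sum y_m$ lies in the polytope $\{x\in[0,1]^M:\sum x_m=r\}$, whose vertices are the indicators of $r$-element sets. Hence $y=\sum_{\mathcal A}\lambda_{\mathcal A}1_{\mathcal A}$, with $\lambda_{\mathcal A}\ge0$ and with sets $\mathcal A$ as above. By (\ref{ident}), $\sum\lambda_{\mathcal A}\kappa_{\mathcal A}=\nu$. Summing (\ref{group}) with weights $\lambda_{\mathcal A}$ shows that (\ref{diff}) is nonnegative.
\end{IEEEproof}

\begin{cor}
Fix finitely many transmitter types $(\sigma^2,P)\in(0,\infty)^2$. There is a constant $C$ such that (\ref{policy}) is a saddle point in every network of these types in which each type occurs at least $C(1+\nu)$ times. If all types have observation SNR below one, $C$ times is enough.
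\end{cor}
\begin{IEEEproof}
Transmitters of one type have the same $y_m$. So $\Me$ is at least the multiplicity of the type with the largest $y_m$.
\end{IEEEproof}

\begin{cor}\label{random}
Fix $\sigma_Z^2>0$, and draw the pairs $(\sigma_m^2,P_m)$ independently from a distribution with compact support in $(0,\infty)^2$.
\begin{enumerate}
\item[(a)] If $\nu=o(M)$, in particular if the adversaries are fixed, then almost surely (\ref{policy}) is a saddle point for all sufficiently large $M$.
\item[(b)] If the observation SNR is below one throughout the support, the same holds simultaneously for all $\nu\ge\sigma_Z^2$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Choose $L$ to cover the support, and let $z_*>0$ be the essential infimum of $z_m$. By (\ref{ident}), $\sum y_m\ge\nu/L$. Also $\max y_m\le(\tau-z_*)/z_*$, so
\begin{equation}\label{meff}
\Me\ge\frac{\nu z_*}{L(\tau-z_*)}.
\end{equation}
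Fix $\delta\in(0,z_*)$. Almost surely, a positive limiting fraction of the transmitters have $z_m\le z_*+\delta$.

In (a), equation (\ref{tau}) therefore forces $\tau\le z_*+2\delta$ for large $M$. As $\delta$ is arbitrary and $\nu\ge\sigma_Z^2$, (\ref{meff}) gives $\Me/(1+\nu)\to\infty$.

In (b), take $\delta$ so small that (\ref{meff}) gives $\Me\ge C$ whenever $\tau\le z_*+2\delta$. If instead $\tau>z_*+2\delta$, each transmitter with $z_m\le z_*+\delta$ has $y_m\ge\frac14\max_ly_l$. Then $\Me\ge C$ once there are $4C$ such transmitters.
\end{IEEEproof}

\begin{remark}
These conclusions are exact for each sufficiently large $M$, with no vanishing error term. They are also not confined to low channel SNR. In Corollary \ref{random}(a), the fixed value of $\nu$ may be arbitrarily small, and the received SNR $A^2/\nu$ grows like $M^2$.
\end{remark}

\begin{remark}
For identical transmitters, $a_m=\alpha$ and $J^*=(M\alpha^2\sigma^2+\nu)/(M^2\alpha^2+M\alpha^2\sigma^2+\nu)$. This is the cost of the saddle point in \cite[Theorem 1]{arb}, where the printed formula interchanges $M$ and $M^2$. The sign randomization and the jammer in (\ref{policy}) come from that paper.
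\end{remark}

\section{Problem Setting II: Too Few Power-Limited Transmitters}

We now keep the same model and let the hypothesis on $\Me$ fail. Transmitters with unused power can then supply the receiver with side information, which the power-limited ones may be able to exploit.

\begin{theorem}\label{neg}
In each of the following cases, some code has cost strictly below $J^*$ against the jammers in (\ref{policy}), so that (\ref{policy}) is not a saddle point.
\begin{enumerate}
\item[(a)] Every network with $M\ge2$ and $\nu<\alpha_1(\min_{m\ge2}z_m-z_1)$. Here $\Me=1$.
\item[(b)] For every $s>1$ and every integer $r\ge1$, some network with $\Me=r$ and $\nu=cr$ in which all transmitters have observation SNR $s$. The constant $c$ and the two power levels that occur depend only on $s$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In both cases each transmitter will be either power-limited or \emph{spare}, meaning that $a_m<\alpha_m$. Let $U'$ collect the spare observations. By (\ref{tau}),
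\begin{equation}\label{side}
\frac1{J^*}=1+\sum_{\rm spare}s_m+\frac{\big(\sum_{y_m>0}\alpha_m\big)^2}{\nu+\sum_{y_m>0}\alpha_m^2\sigma_m^2}.
\end{equation}
So $J^*$ is also the cost when the power-limited transmitters alone send uncoded signals and the receiver is given $U'$.

It suffices to beat $J^*$ in this side-information problem. Indeed, take a block code that does so. It still does after we truncate the estimator and replace $U'$ by a sufficiently fine finite quantization. Let the spare transmitters send their quantization indices in the first channel use, with amplitudes whose possible sums are distinct and far apart (compare \cite{floor}). As the spacing grows, the receiver recovers and subtracts these inputs with probability tending to one. This gives a cost below $J^*$ with finite powers. Use this code on a small fraction of the blocks and (\ref{policy}) on the rest. Then all power constraints hold, and the cost remains below $J^*$.

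(a) Only transmitter 1 is power-limited. Let $u=\Var(U_1(i)\mid U'(i))<1+\sigma_1^2$. The least error in estimating $S$ is a strictly increasing affine function of the least error in estimating $U_1$. Uncoded transmission makes the latter $u/(1+\alpha_1^2u/\nu)$. By the Gaussian Wyner--Ziv theorem \cite{wyner}, distortion $ue^{-2R_1}$ can be approached at rate $R_1$. With a channel code we can therefore approach $u/(1+P_1/\nu)$. This is smaller, since $\alpha_1^2u<P_1$.

(b) Put $\sigma^2=1/s$ and $P=1+\sigma^2<2$. Take $r$ transmitters of power $P$, and $r'$ more whose power makes $z_m=\sigma^2+2c$. With $\nu=cr$ we get $\tau=\sigma^2+c$ and $\Me=r$. Let $S_0=\E\{S|U'\}$, which has error variance $v=1/(1+r's)$. As $r'\to\infty$, (\ref{side}) gives
\[
J^*=v-\frac{v^2r}{\sigma^2+c}+O(v^3).
\]
Work letter by letter. Let each power-limited transmitter send $g(U)=(U^2-P)/\sqrt{2P}$, which has power $P$. Then $F(S)=\E\{g(U)|S\}=(S^2-1)/\sqrt{2P}$ and $\E F'(S)^2=2/P$. Use the estimate
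\[
\hat S=S_0+\frac vcF'(S_0)\big(Y-rF(S_0)\big).
\]
Since $S-S_0\sim\mathcal N(0,v)$ is independent of $S_0$, expanding the square gives the cost
\[
v-v^2r\Big(\frac2{Pc}-\frac{c_0}{c^2}\Big)+O(v^3),\qquad c_0=\E\{F'(S)^2\Var(g(U)|S)\}.
\]
Choose $c$ with $2/P-c_0/c>1$, and then take $r'$ large.
\end{IEEEproof}

\begin{cor}
In Theorem \ref{main}, $\Me$ cannot be replaced by $M$. The factor $1+\nu$ in (i) cannot be replaced by one that is $o(\nu)$. The bound on $s_m$ in (ii) cannot be replaced by any number above one.
\end{cor}
\begin{IEEEproof}
Theorem \ref{neg}(a) permits arbitrarily large $M$ with the other parameters fixed. The remaining claims follow from Theorem \ref{neg}(b) as $r\to\infty$.
\end{IEEEproof}

\section{Discussion and Conclusion}

We have found the exact saddle point of the coordinated jamming game for asymmetric networks with sufficiently many power-limited transmitters of bounded parameters. With $K=0$, the result also gives the exact minimum distortion of the corresponding unmatched network without adversaries. The size of the network replaces the matching condition of earlier work. The receiver sees only a sum, so it must treat all sensors through one common linear map, and it cannot make use of their separate nonlinearities.

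Several questions remain. The constant produced by the proof is exponential in a power of $L$. Theorem \ref{main} therefore says nothing about small networks, including the small matched networks covered by \cite{gastpar,arb,behroozi,tian}. We have not decided whether a constant effective number suffices at observation SNR exactly one. Nor have we found the value of the game in the cases of Theorem \ref{neg}, or treated transmitters that cannot coordinate.

\appendices
\section{Standard Gaussian Facts}

Besides the Gaussian maximum-entropy and rate-distortion bounds and the conditional entropy power inequality \cite{ek}, we use two facts.

\emph{Hermite expansion} \cite{janson}. Let $\xi=\sqrt p\,\xi_1+\sqrt{1-p}\,\xi_2$, where $\xi_1,\xi_2$ are independent standard Gaussian vectors. Let $f_j$ be the component of Hermite degree $j$ of a square-integrable $f(\xi)$. The part of $f_j$ of degree $i$ in $\xi_2$ has squared norm
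\begin{equation}\label{herm}
\binom ji p^{j-i}(1-p)^i\|f_j\|^2,
\end{equation}
and all these parts are orthogonal. In particular, $\|\E\{f|\xi_1\}\|^2\le p\|f\|^2$ if $f$ is centered. This is the Gaussian case of Witsenhausen's lemma \cite{wits}. If $f$ also has no linear component, the factor is $p^2$.

\emph{Information and estimation} \cite{gsv}. Let $T\sim\mathcal N(0,\kappa I)$ be independent of $S$, and let $Y$ be any observation. Let $D(x)$ be the least mean squared error per coordinate in estimating $T$ from $(S,Y,\sqrt x\,T+Z_1)$. Then
\begin{equation}\label{immse}
\frac2nI(T;Y|S)=\int_0^\infty\Big(\frac\kappa{1+\kappa x}-D(x)\Big)dx .
\end{equation}
Indeed, the integral up to $x$ equals $\frac2nI(\sqrt x\,T+Z_1;Y|S)$, which increases to the left side.

\section{A Single-Sensor Lemma}

The next lemma sharpens the point-to-point converse. It subtracts almost all of the power by which the input departs from a linear map determined by the decoder.

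\begin{lemma}\label{one}
Let $\ve,\eta\in(0,1]$ and $t=52/(\eta\ve^2)$. Let $\omega\sim\mathcal N(0,I_n)$, let $X\in\mathbb R^{2n}$ be a square-integrable function of $\omega$, and let $Y=X+Z_t$. Write a square-integrable function $\varphi(Y)\in\mathbb R^n$ as
\[
\varphi=\omega+BZ_t+\rho,\qquad\E\{\rho Z_t^\top\}=0,
\]
and set $\Theta=(1+\eta)(I+\eta BB^\top)^{-1}B$. Then $\|\Theta\|_{\rm op}^2\le1/\eta$ and
\begin{equation}
2\ip\varphi\omega\le|B|^2+2\eta\|\rho\|^2+\|X\|^2-(1-\ve)\|X-\Theta^\top\omega\|^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $d=\|X-\Theta^\top\omega\|$. We first show that every square-integrable $\psi(Y)$ satisfies
\begin{equation}\label{basic}
2\ip\psi\omega\le\|\psi-\omega\|^2/t+\|X\|^2+d^2/t .
\end{equation}
Choose an $n$-dimensional subspace that contains the range of $\Theta^\top$. Let $p_1,p_2$ be the powers of the components of $X$ in it and orthogonal to it, so that $p_2\le d^2$. For $D=\|\omega-\psi/(1+t)\|^2$, the rate-distortion and capacity bounds give $\log(1/D)\le\log(1+p_1/t)+p_2/t$. By $\log x\le x-1$,
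\[
0\le\Big(\frac{(1+t)D}t-1\Big)+\Big(\frac{t+p_1}{t+1}-1\Big)+\frac{p_2}t .
\]
Expanding $D$ and multiplying by $1+t$ gives (\ref{basic}).

Let $F=(1+\eta)(I+\eta BB^\top)^{-1}$, so that $\Theta=FB$ and $0\preceq F\preceq(1+\eta)I$. Put $u_1=|I-F|/\sqrt\eta$ and $u_2=\sqrt\eta\,\|\rho\|$. An eigenvalue $\lambda$ of $BB^\top$ and the corresponding eigenvalue $o$ of $F$ satisfy
\[
o^2\lambda\le\frac1\eta,\qquad o^2\lambda=o+\frac{o(1-o)}\eta,\qquad
\lambda-o^2\lambda-2(1-o)=\frac{(1-o)^2(2+\eta\lambda)}\eta .
\]
The first relation is the bound on $\Theta$. The second gives $|\Theta\Theta^\top-F|\le2u_1/\sqrt\eta$ and $|\Theta\Theta^\top-I|\le u_1/\sqrt\eta$. The third gives
\begin{equation}\label{trace}
\tfrac2n\tr(I-F)\le|B|^2-|\Theta|^2-2u_1^2 .
\end{equation}

The vector $f=F\varphi-\Theta Y=F\omega+F\rho-\Theta X$ is a function of $Y$ and is uncorrelated with $Z_t$. The preceding bounds imply
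\[
\|f\|\le\frac{2u_1+2u_2+d}{\sqrt\eta},\qquad\|\Theta X-\omega\|\le\frac{u_1+d}{\sqrt\eta}.
\]
Apply (\ref{basic}) to $\psi=\Theta Y+f/\mu$ with $\mu=\ve/2$. Here $\|\psi-\omega\|^2=t|\Theta|^2+\|\Theta X-\omega+f/\mu\|^2$, and $|\Theta|^2+\|X\|^2-2\ip{\Theta X}\omega=d^2$. Therefore
\begin{align*}
2\ip f\omega&\le\mu d^2+\frac{\mu d^2}t+\frac{\|\mu(\Theta X-\omega)+f\|^2}{\mu t}\\
&\le\mu d^2+\frac{13(u_1^2+u_2^2+d^2)}{\mu\eta t}\le\ve d^2+\frac{u_1^2+u_2^2}2 .
\end{align*}
Finally,
\[
2\ip\varphi\omega=\tfrac2n\tr(I-F)+2\ip\rho{(I-F)\omega}+2\ip{\Theta X}\omega+2\ip f\omega .
\]
The second term is at most $2u_1u_2\le u_1^2+u_2^2$. With (\ref{trace}), the sum is at most $|B|^2+\|X\|^2-(1-\ve)d^2+2u_2^2$.
\end{IEEEproof}

\section{The Gaussian Sum Problem}

Here we prove Lemma \ref{sum}. All sums are over $\mathcal A$. We fix the value of $\gamma$ and allow arbitrary encoders of finite power. The power constraints are used only when averaging over $\gamma$.

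Put $\omega_m=W_m/\sigma_m$ and $w_m=\alpha_m\sigma_m$. Then $T=\sum w_m\omega_m$, $\kappa=\sum w_m^2$, and
\[
1/(2L^2)\le w_m^2=P_m/(1+s_m)\le L .
\]
Separate the linear part of each encoder:
\[
X_m=\E X_m+H_m^0U_m/\sigma_m+Q_m,
\]
where $H_m^0$ is a matrix and $Q_m$ has only Hermite degrees $j\ge2$ in $U_m$. A superscript $\circ$ means that the conditional mean given $S$ has been subtracted. Thus $X_m^\circ=H_m^0\omega_m+Q_m^\circ$, and the two terms are orthogonal. Define
\[
q=\sum\|Q_m\|^2,\qquad q^\circ=\sum\|Q_m^\circ\|^2\le q,\qquad V=\sum\|X_m^\circ\|^2=\sum|H_m^0|^2+q^\circ .
\]
Let $H_m^1=\E\{Q_m\omega_m^\top|S\}$. Then $\E H_m^1=0$ and $\E|H_m^1|^2\le\|Q_m\|^2$.

With $Y^{(t)}=\sum X_m+Z_t$, define the gap
\[
\G(t)=\log\Big(1+\frac\kappa t\Big)+\frac{V-\kappa}{\kappa+t}-\frac2nI(T;Y^{(t)}|S).
\]
The $X_m$ are independent given $S$, so $\frac2nI((\omega_m);Y^{(t)}|S)\le\log(1+V/t)$. By concavity of the logarithm and the chain rule,
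\begin{equation}\label{gap}
\G(t)\ge\frac2nI\big((\omega_m);Y^{(t)}\,\big|\,T,S\big)\ge0 .
\end{equation}
We shall prove that
\begin{equation}\label{goal}
(\kappa+\nu)\G(\nu)\ge q^\circ-\sum\frac{\|Q_m\|^2}{1+s_m}.
\end{equation}
Since $\|X_m\|^2\ge(1+s_m)|H_m^0|^2+\|Q_m\|^2$, this implies
\[
\frac2nI(T;Y^{(\nu)}|S)\le\log\Big(1+\frac\kappa\nu\Big)+\frac1{\kappa+\nu}\sum\frac{\|X_m\|^2-P_m}{1+s_m},
\]
and averaging over $\gamma$ gives the lemma.

Fix the constants
\[
\ve=\frac1{20L},\qquad v_0=\frac{11000L}{\ve^4},\qquad N_0=\frac{4L^2(v_0+L)^2}\ve,
\]
and let $N=\max\{\nu,N_0\}$. Take $C_0$ large enough that $\kappa\ge N_0/\ve$ in both cases, and that $\kappa\ge N$ in case (i). Define
\[
\mathcal D=\inf_\Omega\sum\|X_m^\circ-w_m\Omega\,\omega_m\|^2 .
\]
The infimum is over $n\times n$ matrices $\Omega=\Omega(S)$ common to all sensors. In case (i) it is restricted to $\|\Omega\|_{\rm op}^2\le2/\ve$.

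\subsection{Raising the noise level}

Data processing gives $h(Y^{(N)}|T,S)-h(Y^{(\nu)}|T,S)\le\frac n2\log(N/\nu)$. The entropy power inequality and the maximum-entropy bound give $h(Y^{(N)}|S)-h(Y^{(\nu)}|S)\ge\frac n2\log\frac{V+N}{V+\nu}$. Hence
\[
\frac2n\big[I(T;Y^{(\nu)}|S)-I(T;Y^{(N)}|S)\big]\le\log\frac{1+V/\nu}{1+V/N}.
\]
The right side is concave in $V$. Bounding it by its tangent at $V=\kappa$ yields
\begin{equation}\label{mono}
\G(\nu)\ge\G(N).
\end{equation}

\subsection{The gap controls the distance from a common linear map}

We show that
\begin{equation}\label{align}
(\kappa+\nu)\G(\nu)\ge(1-4\ve)\mathcal D-\ve q .
\end{equation}
For $x\ge0$ define $v$ by $1/v=1/N+x$, and put $\beta=\kappa/(\kappa+v)$ and $D_*=\beta v$. Given $S$, the pair $(Y^{(N)},\sqrt x\,T+Z_1)$ is equivalent to
\[
\tilde Y=\sum\tilde X_m+\tilde Z,\qquad\tilde X_m=\big(\sqrt{v/N}\,X_m^\circ,\ \sqrt{vx}\,w_m\omega_m\big),\qquad\tilde Z\sim\mathcal N(0,vI_{2n}).
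\]
Note that $\|\tilde X_m\|^2-w_m^2=\frac vN(\|X_m^\circ\|^2-w_m^2)$ and $dD_*/dx=-D_*^2$. Let $D$ be the least error in estimating $T$ from $(S,\tilde Y)$. By (\ref{immse}),
\begin{equation}\label{integral}
\G(N)=\int_0^\infty\Big[\frac{D_*^2(V-\kappa)}{\kappa N}-(D_*-D)\Big]dx .
\end{equation}

Write $\E\{T|S,\tilde Y\}=\beta\Phi$, and put
\[
\zeta=\E\{\Phi|S,\tilde Z\},\qquad\varphi_m=\E\{\Phi|S,\omega_m,\tilde Z\},\qquad\xi_m=\varphi_m-w_m\omega_m-\zeta .
\]
Each $\varphi_m$ is a function of $(S,\tilde X_m+\tilde Z)$. Also $\E\{\zeta|S\}=0$ and $\E\{\xi_m|S,\tilde Z\}=0$. Since the $\omega_m$ are independent given $(S,\tilde Z)$, Bessel's inequality applied to $T-\beta\Phi$ gives
\[
D\ge\beta^2\|\zeta\|^2+\sum\|(1-\beta)w_m\omega_m-\beta\xi_m\|^2 .
\]
Using $1-\beta=\beta v/\kappa$, this becomes
\begin{equation}\label{Gamma}
D_*-D\le\frac{D_*^2}{v\kappa}\sum(\Gamma_m-w_m^2),\qquad
\Gamma_m=2w_m\ip{\varphi_m}{\omega_m}-\frac{w_m^2}v\|\zeta\|^2-\frac\kappa v\|\xi_m\|^2 .
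\end{equation}

\emph{The range $v\ge v_0$.} Write $\zeta=B\tilde Z+\zeta_2$ with $B=\E\{\zeta\tilde Z^\top|S\}/v$. Then $\|\zeta\|^2=v\E|B|^2+\|\zeta_2\|^2$, and $\zeta_2$ has no constant or linear component in $\tilde Z$. Let $\eta=\frac12\min\{1,\kappa/v\}$ and $t=52/(\eta\ve^2)$. Since $\eta v\ge v_0/2$, we have
\[
w_m^2t\le2\eta w_m^2t^2\le v .
\]
Split $\tilde Z$ into two independent white Gaussian parts, the first of which, $Z'$, has variance $w_m^2t$. Then
\[
\E\{\varphi_m|S,\omega_m,Z'\}=w_m\omega_m+BZ'+\rho
\]
is a function of $(S,\tilde X_m+Z')$. The remainder $\rho$ is the sum of the conditional expectations of $\zeta_2$ and $\xi_m$. These are orthogonal to each other and, given $S$, uncorrelated with $Z'$. By (\ref{herm}),
\[
2\eta\|\rho\|^2\le2\eta\Big(\frac{w_m^2t}v\Big)^2\|\zeta_2\|^2+2\eta\|\xi_m\|^2\le\frac{w_m^2}v\|\zeta_2\|^2+\frac\kappa v\|\xi_m\|^2 .
\]
Divide the input, the noise and the estimator by $w_m$, apply Lemma \ref{one} for each value of $S$, and average. The result is
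\[
\Gamma_m\le\|\tilde X_m\|^2-(1-\ve)\|\tilde X_m-w_m\Theta^\top\omega_m\|^2 .
\]
The matrix $\Theta=\Theta(S)$ depends only on $B$ and $\eta$, so it is the same for all $m$. Let $\Omega$ be $\sqrt{N/v}$ times the upper $n\times n$ block of $\Theta^\top$. By (\ref{Gamma}), the integrand in (\ref{integral}) is at least
\[
(1-\ve)\frac{D_*^2}{\kappa N}\sum\|X_m^\circ-w_m\Omega\omega_m\|^2\ge0 .
\]
Let $v_1=\ve\min\{\kappa,N\}\ge v_0$. For $v\ge v_1$ the last sum is at least $\mathcal D$. In case (i) this holds because $\eta=\frac12$ and $v\ge\ve N$, so that $\|\Omega\|_{\rm op}^2\le2/\ve$. Moreover,
\[
\int_{v\ge v_1}D_*^2\,dx\ge\frac{\kappa N}{\kappa+N}-v_1\ge(1-2\ve)\frac{\kappa N}{\kappa+N}.
\]
So the range $v\ge v_0$ contributes at least $(1-3\ve)\mathcal D/(\kappa+N)$ to (\ref{integral}).

\emph{The range $v<v_0$.} Let $e_m(x)$ be the least error in estimating $\omega_m$ from $(S,\tilde X_m+\tilde Z)$, and let $e_m^*=v/(v+w_m^2)$. Since $\kappa\ge w_m^2$,
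\[
\Gamma_m\le2w_m\ip{\varphi_m}{\omega_m}-\frac{w_m^2}v\|\varphi_m-w_m\omega_m\|^2 .
\]
Maximizing over all functions of $(S,\tilde X_m+\tilde Z)$ gives
\[
\Gamma_m-w_m^2\le\frac v{(e_m^*)^2}(e_m^*-e_m).
\]
Let $\bar e_m\ge e_m$ be the error of the best estimator that is linear given $S$. Put $H=H_m^0+H_m^1$, and let $\Sigma$ be the covariance of $X_m^\circ-H\omega_m$ given $S$. By convexity,
\begin{align*}
\bar e_m&=\tfrac1n\E\tr\big[(1+w_m^2x)I+H^\top(NI+\Sigma)^{-1}H\big]^{-1}\\
&\ge\frac1{1+w_m^2x+\|X_m^\circ\|^2/N}\ge e_m^*-(e_m^*)^2\,\frac{\|X_m^\circ\|^2-w_m^2}N .
\end{align*}
Since $D_*\le v$, the integrand in (\ref{integral}) is therefore at least $-\frac{(v_0+L)^2}\kappa\sum(\bar e_m-e_m)$.

Now apply (\ref{immse}) to $(\omega_m,X_m+Z_N)$, and to a pair that is Gaussian given $S$ with the same conditional covariance. The first pair has information at most $\frac12\E\log\det\big(I+(HH^\top+\Sigma)/N\big)$. The information of the second is this quantity minus $\frac12\E\log\det(I+\Sigma/N)$. Hence
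\[
w_m^2\int_0^\infty(\bar e_m-e_m)\,dx\le\tfrac1n\E\log\det(I+\Sigma/N)\le\frac{\|Q_m\|^2}N .
\]
As $\bar e_m-e_m\ge0$ and $\kappa,N\ge N_0$, the range $v<v_0$ contributes at least
\[
-\frac{2L^2(v_0+L)^2q}{\kappa N}\ge-\frac{\ve q}{\kappa+N}.
\]
Adding the two ranges, and using (\ref{mono}) and $(\kappa+\nu)/(\kappa+N)\ge1-\ve$, proves (\ref{align}).

\subsection{Completion in case (ii)}

The vector $H_m^1\omega_m$ is the part of $Q_m$ of degree one in $\omega_m$. Apply (\ref{herm}) with $p=s_m/(1+s_m)\le\frac12$. Since $jp^{j-1}\le2p$ for $j\ge2$,
\[
\mathcal D\ge q^\circ-\sum\E|H_m^1|^2\ge q^\circ-\sum\frac{2s_m}{(1+s_m)^2}\|Q_m\|^2 .
\]
Also
\[
\frac1{1+s_m}-\frac{2s_m}{(1+s_m)^2}=\frac{1-s_m}{(1+s_m)^2}\ge\frac1{4L}=5\ve .
\]
So (\ref{align}) implies (\ref{goal}).

\subsection{Completion in case (i)}

For accurate sensors, the variation of the slope $H_m^1$ with $S$ needs a separate bound. Let $r_0=2\sqrt{2L/\ve}$, and let $\Pi$ be the nearest-point projection, in the norm $|\cdot|$, onto the convex set $\{\|H\|_{\rm op}\le r_0\}$. As for any projection onto a convex set,
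\[
|\Pi(H)-\Pi(H')|^2\le\ip{\Pi(H)-\Pi(H')}{H-H'} .
\]
Split $\omega_m=\omega_m'+\omega_m''$ into independent $\mathcal N(0,I/2)$ parts, and define
\[
S_m'=S+\sigma_m\omega_m',\quad H_m'=2\E\{Q_m\omega_m''^\top|S_m'\},\quad
\Xi_m=\Pi(H_m')-\E\{\Pi(H_m')|S\},\quad\mathcal V_m=\E\ip{\Xi_m}{H_m'} .
\]
Put $\mathcal V=\sum\mathcal V_m$. Symmetry between the two parts gives $\E\{H_m'|S\}=H_m^1$, so
\[
\mathcal V_m=\E\ip{\Pi(H_m')-\Pi(H_m^1)}{H_m'-H_m^1}\ge\E|\Pi(H_m')-\Pi(H_m^1)|^2 .
\]
Here $\Pi(H_m^1)$ is a function of $S$, and $\Pi(H_m')$ is a function of $S_m'$. The squared correlation of $S$ and $S_m'$ is $2s_m/(1+2s_m)$. Conditioning on $S$, and then instead on $S_m'$ with Witsenhausen's lemma, we get
\begin{equation}\label{var}
\E|\Xi_m|^2\le\mathcal V_m,\qquad\E|\Pi(H_m^1)-\E\Pi(H_m^1)|^2\le(1+2s_m)\mathcal V_m\le3L\mathcal V_m .
\end{equation}

Let $\bar H$ be a constant matrix that minimizes $\sum|H_m^0-w_m\bar H|^2$, and let $b$ be the minimum. For an admissible $\Omega$ put $\Omega_1=\Omega-\E\Omega$, so that $\|w_m\Omega_1\|_{\rm op}\le r_0$. Then
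\begin{align*}
\sum\|X_m^\circ-w_m\Omega\omega_m\|^2
&=q^\circ+\sum|H_m^0-w_m\E\Omega|^2+\sum\E\big\{|w_m\Omega_1|^2-2\ip{H_m^1}{w_m\Omega_1}\big\}\\
&\ge q^\circ+b-2\sum\E\ip{H_m^1}{\Pi(H_m^1)} .
\end{align*}
Since $\E H_m^1=0$, (\ref{var}) bounds the $m$th expectation by $\|Q_m\|\sqrt{3L\mathcal V_m}$. Thus
\begin{equation}\label{Dlow}
\mathcal D\ge q^\circ+b-\ve q-3L\mathcal V/\ve .
\end{equation}

It remains to bound $\mathcal V$. Number the sensors $1,\dots,r$ in any order, and let $T_j=\sum_{m\le j}w_m\omega_m$ and $Y_j=\sum_{m\le j}X_m+Z_\nu$. By (\ref{gap}) and the chain rule,
\begin{equation}\label{chain}
\G(\nu)\ge\frac2n\sum_jI(\omega_j;Y_j|T_j,S)\ge\frac2n\sum_{j\ge2}I(\omega_j'';Y_j|T_j,\omega_j',S).
\end{equation}
Fix $j\ge2$. The Gaussian residual $e=\omega_j''-\E\{\omega_j''|T_j,\omega_j',S\}$ has variance
\[
\varsigma=\frac{\|T_{j-1}\|^2}{2\|T_{j-1}\|^2+w_j^2}\ge\varsigma_0:=\frac1{2+2L^3}
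\]
per coordinate. It equals $2\varsigma\omega_j''$ minus a multiple of $T_{j-1}$. For any function $\psi$ of $(Y_j,T_j,\omega_j',S)$, the maximum-entropy bound gives
\begin{equation}\label{test}
\frac2nI(\omega_j'';Y_j|T_j,\omega_j',S)\ge\log\frac\varsigma{\|e-\psi\|^2}\ge\frac{2\ip e\psi-\|\psi\|^2}\varsigma .
\end{equation}
Put $\Delta_m=X_m^\circ-w_m\bar H\omega_m$, so that $\sum\|\Delta_m\|^2=q^\circ+b$. Put also
\[
R_j=Y_j^\circ-\bar HT_j=\sum_{m\le j}\Delta_m+Z_\nu .
\]
Given $S$, the sensors are independent and $\Xi_j$ has mean zero. Hence $\ip{\Xi_jT_{j-1}}{R_j}=0$, and $\ip{\Xi_j\omega_j''}{R_j}=\ip{\Xi_j\omega_j''}{Q_j}=\mathcal V_j/2$. With $\|\Xi_j\|_{\rm op}\le2r_0$ and (\ref{var}), we obtain
\[
\ip e{\Xi_j^\top R_j}=\varsigma\mathcal V_j,\qquad\|\Xi_j^\top R_j\|^2\le4r_0^2\sum_{m\le j}\|\Delta_m\|^2+\nu\mathcal V_j .
\]
Take $\psi=(\mu/j)\Xi_j^\top R_j$ with $0<\mu\le\varsigma_0$. For $j\ge\max\{2,\nu\}$, the right side of (\ref{test}) is at least
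\[
\frac\mu j\mathcal V_j-\frac{4r_0^2\mu^2}{\varsigma_0j^2}\sum_{m\le j}\|\Delta_m\|^2 .
\]
Keep only these $j$ in (\ref{chain}), and average over all orders of the sensors. The sum of $1/j$ over them is at least $\log(r/(2+\nu))\ge\log(C_0/2)$. It follows that
\[
\mathcal V\le\frac{4r_0^2\mu}{\varsigma_0}(q+b)+\frac{r\,\G(\nu)}{\mu\log(C_0/2)} .
\]
Recall that $r\le2L^2\kappa$. Choose $\mu$ small and then $C_0$ large, both depending only on $L$, so that
\[
3L\mathcal V/\ve\le\ve\big(q+b+\kappa\G(\nu)\big).
\]
Substituting this into (\ref{Dlow}) and (\ref{align}) gives $(1+\ve)(\kappa+\nu)\G(\nu)\ge q^\circ-7\ve q$. Since $q^\circ\le q$, we conclude that
\[
(\kappa+\nu)\G(\nu)\ge q^\circ-8\ve q .
\]
Finally $8\ve\le1/(1+L)\le1/(1+s_m)$, which proves (\ref{goal}) and Lemma \ref{sum}.\hfill$\blacksquare$

\end{document}
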